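\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Dec}{Dec}

\title{Well-Conditioned Coupling Flows of Constant Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalizing flows model a distribution as the image of Gaussian noise under an invertible map, often built from affine coupling layers. A few such layers are enough for universal approximation, but the known constructions have Jacobians that degenerate as the error goes to zero. This has raised the question of which distributions can be approximated by well-conditioned coupling flows. A positive answer was known for smooth, strongly log-concave targets, at the price of doubling the dimension and letting the depth grow with the accuracy. We show that coupling flows attain every condition number that an arbitrary diffeomorphism attains, without padding. Moreover, an absolute constant number of layers approximates every monotone or triangular transport map together with its Jacobian, in every dimension $d\ge2$. For log-concave targets with condition number $\kappa$ this gives convergence in Kullback--Leibler divergence at constant depth, with global condition number $\sqrt\kappa+\epsilon$, the best dimension-free value. An entropy argument shows that at bounded depth the conditioners of the individual layers cannot stay uniformly bounded and Lipschitz.
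\end{abstract}

\section{Introduction}
Many generative models describe data as a transformation $T(Z)$ of a standard Gaussian vector $Z$. If $T$ is invertible and its Jacobian determinant is easy to compute, the model can be fitted by maximum likelihood. A common way to arrange this is to compose affine coupling layers \citep{Dinh15,Dinh17}. Each layer rescales and shifts some coordinates by amounts that depend on the others. The likelihood involves both $T^{-1}$ and $\log\det DT$, so one would like the Jacobian $DT$ to stay far from singular.

Coupling flows are universal approximators in weak topologies \citep{Huang20,Teshima20,Ishikawa23}, and \citet{Koehler21} showed that three layers suffice in Wasserstein distance. These results give no bound on the conditioning. The three-layer construction, for instance, stores one group of coordinates in the low-order digits of another, and its Jacobian degenerates as the accuracy improves. \citet{Lee21} therefore asked which distributions can be approximated by \emph{well-conditioned} coupling flows. They treated densities $e^{-U}$ with $I\preceq\nabla^2U\preceq\kappa I$, and obtained approximation in Wasserstein distance with a condition number polynomial in $\kappa$ on a compact set. Their result, which is the one closest to ours, leaves three issues open. First, it needs log-concavity. Second, the data must be padded with $d$ extra Gaussian coordinates. Third, the flow discretizes a differential equation, so its depth grows as the error decreases.

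We remove these restrictions by approximating the transport map itself in the $C^1$ norm. For monotone and triangular maps the number of layers is an absolute constant. For any other orientation-preserving diffeomorphism, on a given ball, it is independent of the accuracy. Among related results, \citet{Lyu22} approximate derivatives too, but they pad with zeros and give no universal bound on the depth. \citet{Draxler24} append well-conditioned blocks one at a time until the attainable improvement of the loss tends to zero. This bounds neither the depth nor the condition number of the composition. Classical density theorems for shears and related maps \citep{Andersen92,Turaev03} also use arbitrarily long compositions.

Several ingredients of the proof are borrowed. Computing an invertible function in a spare register and then erasing the input goes back to \citet{Bennett73}, and underlies the constructions with zero padding. Our matrix factorization is a parameter-dependent version of the result of \citet{Koehler21} on linear maps. Shifted grids of staircase functions come from the superposition theorem of \citet{Kolmogorov57}. Commutators with a map that displaces a support are a standard tool for diffeomorphism groups \citep{Burago08}. The lower bound follows the counting argument of Vitushkin and Kolmogorov \citep[see][]{KT59}.

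Section~2 fixes the notation and outlines the construction. Section~3 states the results, and Section~4 discusses their limits. The proofs are in the appendix.

\section{The Method}
Suppose the target distribution is the law of $\Phi(Z)$ for some map $\Phi$. If a flow $T$ is close to $\Phi$ together with its first derivatives, then it inherits both the density and the conditioning of $\Phi$. We first make these terms precise.

\subsection{Notation and Definitions}
Throughout, $d\ge2$, $\gamma$ is the standard Gaussian measure on $\R^d$, and $T_\#\gamma$ is its image under $T$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Smooth means $C^\infty$. Balls are closed and centred at the origin, and $\|F\|_{C^1(B)}=\sup_B(|F|+\|DF\|)$.

Split the coordinates into two nonempty groups $x$ and $y$. The choice of groups is called the \emph{mask}. A \emph{coupling layer} is a map
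\begin{align*}
(x,y)\mapsto\big(x,\;e^{a(x)}\odot y+b(x)\big),
\end{align*}
where the exponential and the product $\odot$ act coordinatewise, and the \emph{conditioners} $a,b$ are smooth. Its inverse is again a coupling layer. A \emph{flow of depth $K$} is a composition of at most $K$ coupling layers. As in \citet{Lee21}, the masks may differ between layers. We use no other layers and no extra coordinates.

The \emph{condition number} of a diffeomorphism $T$ on a set $Q$ is
\begin{align*}
\cond_Q(T)=\sup_{p\in Q}\|DT(p)\|\cdot\sup_{p\in Q}\|DT(p)^{-1}\|.
\end{align*}
A distribution $P$ is \emph{$c$-approximable} by a class of diffeomorphisms if for every $\epsilon>0$ there are a member $T$ and a compact set $Q$ with
\begin{align*}
\gamma(Q)\ge1-\epsilon,\qquad \cond_Q(T)\le c+\epsilon,\qquad d_{\mathrm{TV}}(T_\#\gamma,P)\le\epsilon .
\end{align*}
Here $d_{\mathrm{TV}}$ is the total variation distance. We also use the Kullback--Leibler divergence $D_{\mathrm{KL}}$ and the Wasserstein distance $W_2$.

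\subsection{Approximation with borrowed coordinates}
A monotone map factors into a few maps that each change one block $y$ of coordinates. Such a factor is nonlinear in $y$, whereas a coupling layer is affine in the coordinates it changes. We close this gap in three steps.
\begin{enumerate}
\item Shrink another block of coordinates until it can serve as an empty register. Use it to apply a nonlinear map to $y$, then restore it. The map applied in this way cannot depend on the borrowed block.
\item Round a block to a fine grid. Where most of its coordinates land exactly on grid values, the rounded block can be encoded in half as many coordinates. This frees the other half as a register.
\item Cover the space with a constant number of shifted grids and glue the pieces together. Each piece is a conjugated translation, which is switched off wherever its encoding is invalid.
\end{enumerate}

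The first step is easiest to see in two dimensions. Let $H$ be an increasing diffeomorphism of $\R$, and apply the three layers
\begin{align}\label{eq:three}
u\leftarrow\delta u+y,\qquad y\leftarrow y-u+H(u),\qquad u\leftarrow\frac{u-H^{-1}(y)}{\delta}
\end{align}
from left to right. As $\delta\to0$, their composition converges with all derivatives to $(u,y)\mapsto(u/H'(y),H(y))$. A fourth layer removes the factor $H'(y)$. The first and third layers degenerate, but their degeneracies cancel.

\section{Theoretical Results}
Let $\Phi:\R^d\to\R^d$ be a $C^1$ map and $B$ a ball. Each of our approximation results uses one of the following conditions.
\begin{enumerate}
\item[(A1)] Monotonicity: $DΦ+D\Phi^\top$ is positive definite at every point of $B$.
\item[(A2)] Triangularity: $D\Phi$ is lower triangular with positive diagonal at every point of $B$.
\item[(A3)] Invertibility: $\Phi$ is an orientation-preserving diffeomorphism of $\R^d$.
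\item[(A4)] Uniform monotonicity: there are $0<\ell\le L$ with $v^\top D\Phi(p)v\ge\ell|v|^2$ and $\|D\Phi(p)\|\le L$ for all $p,v\in\R^d$.
\end{enumerate}
The first two conditions cover the two standard ways of transporting $\gamma$ to a smooth positive density. The optimal transport map satisfies (A1), and the Knothe--Rosenblatt map satisfies (A2). Condition (A3) covers every invertible $C^1$ generator, because $\gamma$ is invariant under reflections. Condition (A4) lets us control the flow on all of $\R^d$.

\begin{theorem}\label{thm:main}
Let $K=26\,000$. Under (A1) or (A2), for every $\epsilon>0$ there is a flow $T$ of depth $K$ with
\begin{align*}
\|T-\Phi\|_{C^1(B)}<\epsilon .
\end{align*}
Under (A3) the same holds with a depth that depends on $\Phi$ and $B$, but not on $\epsilon$.
\end{theorem}

We have not optimized $K$. By continuity, the conditioners may be taken from any class of smooth functions that is $C^1$-dense on compact sets, such as $\tanh$ networks with one hidden layer \citep{Hornik91}. The theorem answers the question of \citet{Lee21}: the coupling architecture places no restriction on the attainable conditioning.

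\begin{corollary}\label{cor:which}
For every $c\ge1$, a distribution on $\R^d$ is $c$-approximable by coupling flows if and only if it is $c$-approximable by $C^1$ diffeomorphisms.
\end{corollary}

Under (A4), constant depth is compatible with a global bound on the Jacobian and with convergence of the likelihood.

\begin{theorem}\label{thm:kl}
Assume (A4) and let $P=\Phi_\#\gamma$. For every $\epsilon>0$ there is a flow $T$ of depth $2K$ such that the singular values of $DT(p)$ lie in $[\ell-\epsilon,L+\epsilon]$ for all $p\in\R^d$, and
\begin{align*}
D_{\mathrm{KL}}(P\|T_\#\gamma)+D_{\mathrm{KL}}(T_\#\gamma\|P)+W_2(P,T_\#\gamma)<\epsilon .
\end{align*}
In particular, if $P$ has density $e^{-U}$ with $U\in C^2$ and $I\preceq\nabla^2U\preceq\kappa I$, this accuracy is attained at depth $2K$ with $\cond_{\R^d}(T)\le\sqrt\kappa+\epsilon$.
\end{theorem}

These bounds concern the whole flow, and the individual layers become steep as $\epsilon\to0$. Some such growth is unavoidable. Call a layer \emph{$\Lambda$-tame} if $a$ and $b$ are $\Lambda$-Lipschitz, $|a|\le\Lambda$ and $|b(0)|\le\Lambda$.

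\begin{theorem}\label{thm:lower}
For all $d\ge2$, $k\ge1$ and $\Lambda>0$ there is a smooth $\Phi$ with $\|D\Phi-I\|\le1/2$ such that $\Phi_\#\gamma$ is not a weak limit of distributions generated by flows of depth $k$ with $\Lambda$-tame layers.
\end{theorem}

Two further features of the results cannot be improved.

\begin{remark}
No dimension-free bound in Theorem~\ref{thm:kl} is smaller than $\sqrt\kappa$. Let $P$ be centred Gaussian with covariance $\diag(1,\kappa^{-1},\dots,\kappa^{-1})$. Suppose $T_\#\gamma\to P$ in $W_2$, where $DT$ has singular values in $[\ell',L']$. The Gaussian Poincar\'e inequality gives $L'\ge1-o(1)$. The entropy of $T_\#\gamma$ is at least that of $\gamma$ plus $d\log\ell'$, and at most that of a Gaussian with the same covariance. Hence $\ell'\le\kappa^{-(d-1)/(2d)}+o(1)$.
\end{remark}

\begin{remark}
Under (A3) the depth must depend on $\Phi$, at least for $d=2$. Deform a layer to the identity by scaling its conditioners. The difference between the images of two points keeps one coordinate fixed, so it turns by less than $\pi$. For a flow $T$ of depth $k$, the angle from $p-q$ to $T(p)-T(q)$ therefore has a continuous branch bounded by $k\pi$. If $\Phi$ rotates the circle of radius $r$ by $\alpha(r)$, taking $q=0$ shows that approximation on the unit disc requires $2k\pi\ge|\alpha(1)-\alpha(1/2)|$.
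\end{remark}

\section{Conclusions}
Affine coupling flows can match the conditioning of any invertible generator without padding. For monotone and triangular generators, a number of layers that is independent of the target, the dimension and the accuracy is enough. For smooth, strongly log-concave targets, the resulting condition number is optimal among dimension-free bounds.

The results concern representation only. They do not bound the size of the conditioners, and they rely on cancellations between layers that training may not find. Our constant is large, and our masks are not restricted to one fixed split into halves. Finding the smallest sufficient depth remains open, as does the existence of a universal depth under (A3) for $d\ge3$.

\appendix
\section{Approximation Proof}
Convergence of maps means uniform convergence of values and first derivatives on compact sets. This topology is metrizable, and composition and inversion of $C^1$ diffeomorphisms of $\R^d$ are continuous in it. For such a diffeomorphism $F$, let $\cost(F)$ be the least $k$ for which $F$ is a limit of flows of depth $k$. Then
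\begin{align*}
\cost(F\circ G)\le\cost(F)+\cost(G),\qquad\cost(F^{-1})=\cost(F),
\end{align*}
and a diffeomorphism that is a limit of maps of cost at most $k$ has cost at most $k$.

Given a block $y\in\R^m$ of coordinates, a smooth diffeomorphism of $\R^d$ is \emph{vertical} if it changes only $y$. We identify it with a smooth family of diffeomorphisms of $\R^m$, and write the other coordinates as subscripts. It is \emph{positive} if its Jacobian with respect to $y$ has positive leading principal minors everywhere. A map is \emph{compactly supported} if it equals the identity outside a compact set. Blocks called $z$ may be empty.

We begin with maps that ignore some of the coordinates.

\begin{lemma}\label{lem:register}
Write points as $(u,y,z)$ with $y\in\R^m$, and let $H$ be a vertical map $y\mapsto H_z(y)$ that does not depend on $u$.
\begin{enumerate}
\item[(i)] If $u\in\R^m$ and $DH_z(y)$ is always diagonal with positive diagonal entries, then $\cost(H)\le4$.
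\item[(ii)] If $u\in\R^{2m}$ and $H$ is positive, then $\cost(H)\le18$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $M=DH_z(y)$. For $u\in\R^m$, the layers \eqref{eq:three} with $H_z$ in place of $H$ send $(u,y)$ to
\begin{align*}
\Big(\int_0^1D(H_z^{-1})\big(H_z(y+\delta u)-t\delta u\big)\,u\,\mathrm dt,\;\;H_z(y+\delta u)-\delta u\Big).
\end{align*}
This expression is smooth in $(\delta,u,y,z)$, including at $\delta=0$. Hence $(u,y,z)\mapsto(M^{-1}u,H_z(y),z)$ has cost at most 3. It remains to precede this map by $u\leftarrow Mu$. In case (i) that is a single layer.

In case (ii), write $u=(u_1,u_2)$ and use $u_1$ as the register. For any smooth invertible matrix function $A$ of $(y,z)$, the layers
\begin{align*}
u_1\leftarrow u_1+Au_2,\qquad u_2\leftarrow u_2-A^{-1}u_1,\qquad u_1\leftarrow u_1+Au_2
\end{align*}
compose to $W(u_1,u_2)=(Au_2,-A^{-1}u_1)$. Let $\Delta=\diag(1,\dots,m)$. Applying $W^{-1}$, then $u_2\leftarrow\Delta u_2$, then $W$ gives $(A\Delta A^{-1}u_1,u_2)$ in seven layers.

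Gaussian elimination gives a smooth factorization $M=M_-M_0M_+$. Here $M_-$ and $M_+$ are unit lower and upper triangular, and $M_0$ is positive diagonal. Thus
\begin{align*}
M=(M_-\Delta)\,(\Delta^{-1}M_0\Delta^{-1})\,(\Delta M_+).
\end{align*}
The outer factors are triangular with the distinct diagonal entries $1,\dots,m$. Solving for their eigenvectors by substitution writes each as $A\Delta A^{-1}$, with $A$ unit triangular and smooth. The middle factor is one layer. The total is $3+7+1+7=18$.
\end{proof}

The next lemma glues local constructions together. A partition of unity at scale $\eta$ has derivatives of order $1/\eta$, so the local pieces must be accurate to order $\eta^2$.

\begin{lemma}\label{lem:glue}
Write points as $p=(x,y,z)$ with $x\in\R^n$ and $y\in\R^m$. Let $H$ be vertical and compactly supported. Let $\Gamma_{x,\xi,z}$, with $\xi\in\R^n$, be a smooth family of diffeomorphisms of $\R^m$ such that
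\begin{align}\label{eq:second}
\Gamma_{x,0,z}=H_{x,z},\qquad\partial_\xi\Gamma_{x,\xi,z}\big|_{\xi=0}=0 .
\end{align}
Suppose there are constants $J,k,C$ with the following property. For all $R>0$ and $\eta\in(0,1)$ there exist smooth $\chi_j:\R^n\to[0,1]$, smooth $\xi_j:\R^n\to\R^n$ and vertical maps $G^j$ of cost at most $k$, for $j=1,\dots,J$, such that
\begin{enumerate}
\item[(i)] $\sum_j\chi_j=1$ and $\|D\chi_j\|\le C/\eta$;
\item[(ii)] whenever $x\in\supp\chi_j$ and $|x|,|y|,|z|\le R$,
\begin{align*}
|\xi_j(x)|\le C\eta,\qquad\|D\xi_j(x)\|\le C,\qquad G^j_{x,z}(y)=\Gamma_{x,\xi_j(x),z}(y).
\end{align*}
\end{enumerate}
Then $\cost(H)\le J(2k+1)+1$.
\end{lemma}
\begin{proof}
Let $B$ be any ball outside which $H$ is the identity, and let $r$ be its radius. Fix $v\in\R^m$ with $|v|>2r$. Suppressing $x$ and $z$, define
\begin{align*}
E_{\xi,c}(y)&=\Gamma_\xi^{-1}\big(\Gamma_\xi(y)+cv\big),\\
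\mathcal E(p;\boldsymbol\xi;\mathbf c)&=E_{\xi_J,c_J}\circ\dots\circ E_{\xi_1,c_1}(y)-v .
\end{align*}
The function $\mathcal E$ is smooth and does not depend on $\eta$. By \eqref{eq:second}, its derivative in $\boldsymbol\xi$ vanishes at $\boldsymbol\xi=0$. If $p\in B$ and $\sum_jc_j=1$, then
\begin{align}\label{eq:telescope}
\mathcal E(p;0;\mathbf c)=H_{x,z}^{-1}\big(H_{x,z}(y)+v\big)-v=H_{x,z}(y),
\end{align}
because $|H_{x,z}(y)+v|>r$. Choose $R>r$ so large that all partial compositions in $\mathcal E$ have norm at most $R$ for $p\in B$, $|\xi_j|\le C$ and $c_j\in[0,1]$.

Let $N_j$ be the map that applies $G^j$, then the layer $y\leftarrow y+\chi_j(x)v$, then $(G^j)^{-1}$. Let $N$ apply $N_1,\dots,N_J$ and finally $y\leftarrow y-v$. Its cost is at most $J(2k+1)+1$. Where $\chi_j(x)=0$, the map $N_j$ is the identity, as is $E_{\xi,0}$ for every $\xi$. Where $\chi_j(x)>0$, condition (ii) and the choice of $R$ show that $N_j$ acts as $E_{\xi_j(x),\chi_j(x)}$ on all points reached from $B$.

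Fix $p_0=(x_0,y_0,z_0)$ in the interior of $B$. Put $\tilde\xi_j=\xi_j$ if $x_0\in\supp\chi_j$, and $\tilde\xi_j=0$ otherwise. By \eqref{eq:telescope}, near $p_0$ the $y$-component of $N-H$ equals
\begin{align*}
\mathcal R\big(p;\tilde{\boldsymbol\xi}(x);\boldsymbol\chi(x)\big),\quad\text{where}\quad\mathcal R(p;\boldsymbol\xi;\mathbf c)=\mathcal E(p;\boldsymbol\xi;\mathbf c)-\mathcal E(p;0;\mathbf c).
\end{align*}
The function $\mathcal R$ vanishes to second order at $\boldsymbol\xi=0$. On compact sets, therefore, $\mathcal R$, $\partial_p\mathcal R$ and $\partial_{\mathbf c}\mathcal R$ are $O(|\boldsymbol\xi|^2)$, and $\partial_{\boldsymbol\xi}\mathcal R$ is $O(|\boldsymbol\xi|)$. The chain rule at $p_0$ gives
\begin{align*}
|N-H|+\|DN-DH\|=O(\eta^2)+O(\eta^2)\cdot C/\eta+O(\eta)\cdot C=O(\eta),
\end{align*}
uniformly in $p_0$. Now let $\eta\to0$, and recall that $B$ can be arbitrarily large.
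\end{proof}

We apply this lemma twice. The first application handles a single coordinate and is needed in low dimensions.

\begin{lemma}\label{lem:scalar}
If $m=1$, every compactly supported vertical map $H$ has cost at most $59$.
\end{lemma}
\begin{proof}
Let $x$ be one of the other coordinates. Each $H_{x,z}$ is increasing, since it is the identity far from the origin. Put $V_{s,z}=(\partial_sH_{s,z})\circ H_{s,z}^{-1}$, choose $\lambda>2\sup|V|$, and define
\begin{align*}
\varphi_{s,z}(y)&=\int_0^y\frac{\lambda}{\lambda+V_{s,z}(w)}\,\mathrm dw,\\
\Gamma_{x,\xi,z}(y)&=\varphi_{s,z}^{-1}\big(\varphi_{s,z}(H_{s,z}(y))+\lambda\xi\big)-\lambda\xi,\qquad s=x-\xi .
\end{align*}
Expanding in $\xi$ at fixed $s$ gives
\begin{align*}
\Gamma_{x,\xi,z}=H_{s,z}+\xi\,\partial_sH_{s,z}+O(\xi^2)=H_{x,z}+O(\xi^2),
\end{align*}
locally uniformly. So \eqref{eq:second} holds.

Let $\chi\ge0$ be smooth, 2-periodic and supported within distance $2/3$ of $2\mathbb Z$, with $\chi(t)+\chi(t-1)=1$. Put $\chi_j(x)=\chi(x/\eta-j)$ for $j=1,2$, and fix $j$. The part of $\supp\chi_j$ in $[-R,R]$ is covered by finitely many disjoint closed intervals $I_1,I_2,\dots$ of length $4\eta/3$, with centres $s_i$. Let $\xi_j$ be smooth and equal to $x-s_i$ near $I_i$.

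Let $A_{s,z}$ be either $\varphi_{s,z}\circ H_{s,z}$ or $\varphi_{s,z}^{-1}$. For all large $R'$ we have $A_{s,z}'(y)=1$ whenever $|y|\ge R'$. We place the maps $A_{s_i,z}$ side by side, by setting $\tilde A_z(0)=0$ and
\begin{align*}
\tilde A_z'(w)=1+\sum_i\big(A_{s_i,z}'(w-3iR')-1\big).
\end{align*}
The summands have disjoint supports, so $\tilde A_z$ is an increasing diffeomorphism. There are smooth functions $c_i$ with
\begin{align*}
\tilde A_z(y+3iR')=A_{s_i,z}(y)+c_i(z)\qquad\text{for }|y|\le R'.
\end{align*}
By Lemma~\ref{lem:register}(i), with $x$ as the register, $\tilde A$ has cost at most 4. Precede it by a layer that adds $3iR'$ to $y$ when $x\in I_i$. Follow it by a layer that subtracts $c_i(z)$ when $x\in I_i$. The result is a vertical map of cost at most 6 that acts as $A_{s_i,z}$ for $x\in I_i$ and $|y|\le R'$.

Combine the two maps of this kind with the layers $y\leftarrow y\pm\lambda\xi_j(x)$, in the order given by the definition of $\Gamma$. For $R'$ large enough this yields the map $G^j$ required in Lemma~\ref{lem:glue}, with $k=14$. The bound is $2\cdot29+1=59$.
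\end{proof}

Treating one coordinate at a time would give depth proportional to $d$. To treat a constant fraction of the coordinates at once, we need an encoding of partly rounded vectors. Let $\Sigma\subset\R^{4m}$ be the closed set of points with at most $m-1$ non-integer coordinates.

\begin{lemma}\label{lem:decode}
There are a constant $C_m$ and a linear map $\pi(q',q'')=q''+Aq'$ from $\R^{2m}\times\R^{2m}$ to $\R^{2m}$ with the following property. For every compact $\Sigma_0\subset\Sigma$ there is a smooth map $\Dec:\R^{2m}\to\R^{4m}$ with
\begin{align*}
|\Dec(\pi q)-q|\le C_m,\qquad\|(D\Dec)(\pi q)\|\le C_m\qquad\text{for all }q\in\Sigma_0 .
\end{align*}
\end{lemma}
\begin{proof}
Let the entries of $A$ be algebraically independent over $\mathbb Q$. We claim that $\pi$ is injective on every subspace $W$ spanned by at most $2m$ rational vectors. As $A$ ranges over all real matrices, the kernels of $\pi$ form a dense open set of $2m$-dimensional subspaces, so one of them meets $W$ only in $0$. The Gram determinant of the image of a rational basis of $W$ is thus a nonzero polynomial in $A$ with rational coefficients. This proves the claim.

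For $q,\tilde q\in\Sigma$, the difference $q-\tilde q$ lies in the span of one integer vector and at most $2m-2$ coordinate vectors. Hence $\pi$ is injective on $\Sigma$. The claim also gives a constant $C_0$ with $|w|\le C_0|\pi w|$ for all $w$ with at most $2m$ nonzero entries.

By compactness there is $\rho\in(0,1)$ such that $q,\tilde q\in\Sigma_0$ and $|\pi q-\pi\tilde q|\le\rho$ imply $|q-\tilde q|<1$. In that case $q$ and $\tilde q$ agree in every coordinate where both are integers. Therefore $|q-\tilde q|\le C_0\rho$.

Rescaling a fixed periodic partition of unity gives a smooth partition of unity $(\psi_\alpha)$ on $\R^{2m}$, with supports of diameter at most $\rho$ and $\sum_\alpha\|D\psi_\alpha\|\le C_1/\rho$. Here $C_1$ depends only on $m$. Choose $q_\alpha\in\Sigma_0$ with $\pi q_\alpha\in\supp\psi_\alpha$ if there is one, and $q_\alpha=0$ otherwise. Put $\Dec=\sum_\alpha\psi_\alpha q_\alpha$. For $q\in\Sigma_0$,
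\begin{align*}
\Dec(\pi q)-q&=\sum_\alpha(q_\alpha-q)\,\psi_\alpha(\pi q),\\
(D\Dec)(\pi q)&=\sum_\alpha(q_\alpha-q)\,D\psi_\alpha(\pi q).
\end{align*}
Every nonzero term has $|q_\alpha-q|\le C_0\rho$. The two sums are thus bounded by $C_0$ and $C_0C_1$, independently of $\rho$ and $\Sigma_0$.
\end{proof}

\begin{lemma}\label{lem:block}
If $9m\le d$, every compactly supported positive vertical map $H$ has cost at most $1522$.
\end{lemma}
\begin{proof}
Choose blocks $x^1,x^2\in\R^{4m}$ among the other coordinates, and put $x=(x^1,x^2)$. Suppressing $z$, define
\begin{align}\label{eq:gamma}
\Gamma_{x,\xi}=H_{(x^1,\,x^2-\xi^2)}\circ H_{(x^1-\xi^1,\,x^2-\xi^2)}^{-1}\circ H_{(x^1-\xi^1,\,x^2)} .
\end{align}
This equals $H_x$ if $\xi^1=0$ or $\xi^2=0$, so \eqref{eq:second} holds.

\emph{The partition of unity.} Let $S$ be smooth and nondecreasing, with $S(t+1)=S(t)+1$ and $S=0$ on $[1/40,39/40]$. Let $h:\R\to[0,1]$ be smooth and 1-periodic, equal to 1 within distance $1/40$ of $\mathbb Z$, and equal to 0 beyond distance $1/20$. For $j=1,\dots,9$ put
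\begin{align*}
S_j(t)=S(t/\eta-j/9),\qquad\beta_j(x)=\frac1m\sum_{i=1}^{8m}h(x_i/\eta-j/9).
\end{align*}
We apply $S_j$ to vectors coordinatewise. The nine shifts of $h$ have disjoint supports, so $\sum_j\beta_j\le8$ and $\min_j\beta_j\le8/9$. Let $\omega\ge0$ be smooth, equal to 1 on $(-\infty,8/9]$ and to 0 on $[9/10,\infty)$. Define
\begin{align*}
\chi_j=\omega(\beta_j)\Big/\sum_{l=1}^9\omega(\beta_l).
\end{align*}
This is a fixed smooth periodic function of $x/\eta$, so condition (i) of Lemma~\ref{lem:glue} holds. On $\supp\chi_j$ we have $\beta_j<1$. Fewer than $m$ coordinates of $S_j(x)$ are then non-integer, so $S_j(x^1)$ and $S_j(x^2)$ lie in $\Sigma$.

\emph{The rounding error.} Let $\Sigma_0\subset\Sigma$ be compact and contain all these points for $|x|\le R$. With $\Dec$ from Lemma~\ref{lem:decode}, define $\xi_j=(\xi_j^1,\xi_j^2)$ by
\begin{align*}
x^g-\xi_j^g(x)=\eta\Dec\big(\pi S_j(x^g)\big),\qquad g=1,2 .
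\end{align*}
We have $|\eta S_j(t)-t|\le3\eta$ and $|\eta S_j'|\le\sup S'$. Hence $|\xi_j|\le C\eta$ and $\|D\xi_j\|\le C$ for $x\in\supp\chi_j$ with $|x|\le R$, where $C$ depends only on $m$. Setting $G^j_{x,z}=\Gamma_{x,\xi_j(x),z}$ gives condition (ii).

\emph{The cost of $G^j$.} Up to inversion, each of the three factors in \eqref{eq:gamma} now has the form
\begin{align}\label{eq:factor}
y\mapsto F_{\pi S_j(x^g),\,x^{3-g},\,z}(y)
\end{align}
for some $g\in\{1,2\}$, where $F$ is a smooth positive family. Write $x^g=(x',x'')$ with $x',x''\in\R^{2m}$. For $\delta>0$, let $\Theta_\delta$ apply
\begin{align*}
x^g\leftarrow S_j(x^g)+\delta x^g,\qquad\text{then}\qquad x''\leftarrow x''+Ax' .
\end{align*}
The first map has cost at most 4 by Lemma~\ref{lem:register}(i), with $x^{3-g}$ as the register. So $\cost(\Theta_\delta)\le5$. The vertical map $\bar F:y\mapsto F_{x'',x^{3-g},z}(y)$ ignores $x'$, and has cost at most 18 by Lemma~\ref{lem:register}(ii). The conjugate $\Theta_\delta^{-1}\circ\bar F\circ\Theta_\delta$ is the vertical map
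\begin{align*}
y\mapsto F_{\pi(S_j(x^g)+\delta x^g),\,x^{3-g},\,z}(y),
\end{align*}
which converges to \eqref{eq:factor} as $\delta\to0$. Each factor thus has cost at most 28, and $\cost(G^j)\le84$. Lemma~\ref{lem:glue} gives the bound $9\cdot169+1=1522$.
\end{proof}

It remains to pass from vertical maps to monotone ones.

\begin{lemma}\label{lem:monotone}
Let $\Phi$ satisfy (A4) with $\ell\le1\le L$. Then $\Phi$ is the limit of smooth, compactly supported diffeomorphisms $\Phi_n$ of cost at most $K_0=25\,874$, which satisfy (A4) with constants $\ell-o(1)$ and $L+o(1)$.
\end{lemma}
\begin{proof}
The matrices allowed in (A4) form a closed convex set containing $I$. Mollification therefore preserves (A4), and we may assume that $\Phi$ is smooth. Let $\zeta:\R\to[0,1]$ be smooth, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Put $\zeta_n(p)=\zeta(n^{-1}\log|p|)$, with $\zeta_n(0)=1$, and $\Phi_n=\id+\zeta_n(\Phi-\id)$. Then
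\begin{align*}
D\Phi_n=\zeta_nD\Phi+(1-\zeta_n)I+(\Phi-\id)D\zeta_n .
\end{align*}
The last term is uniformly $O(1/n)$, because $\Phi$ grows at most linearly. This proves all claims except invertibility and the cost.

Fix a large $n$ and write $\Psi=\Phi_n$. For $0\le i\le d$ let
\begin{align*}
\Psi^{(i)}(p)=(\Psi_1(p),\dots,\Psi_i(p),p_{i+1},\dots,p_d).
\end{align*}
Its Jacobian determinant is a principal minor of $D\Psi$. This is positive, since $D\Psi$ has positive definite symmetric part. So $\Psi^{(i)}$ is a compactly supported local diffeomorphism. It is proper, hence a covering of $\R^d$, hence a diffeomorphism.

The map $\Psi^{(i+m)}\circ(\Psi^{(i)})^{-1}$ is compactly supported and changes only the coordinates $i+1,\dots,i+m$. Its $l$-th leading minor in that block is the Jacobian determinant of $\Psi^{(i+l)}\circ(\Psi^{(i)})^{-1}$, so the map is positive. For $d\le8$, split $\Psi$ into $d$ such factors with $m=1$ and use Lemma~\ref{lem:scalar}. For $d\ge9$, split it into at most 17 factors with $m\le\lfloor d/9\rfloor$ and use Lemma~\ref{lem:block}. In both cases the cost is at most $17\cdot1522=K_0$.
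\end{proof}

The approximation results now follow.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (A1), and let $r$ be the radius of $B$. By continuity, (A1) holds on a slightly larger ball $B'$. Let $\zeta$ be a smooth function that equals 1 near $B'$ and vanishes outside a compact set. Let $\theta$ be smooth and nondecreasing, zero on $[0,r]$, positive on $(r,\infty)$ and eventually constant. The Jacobian of $p\mapsto\theta(|p|)p$ is symmetric, bounded, and at least $\theta(|p|)I$. For large $C$, the map
\begin{align*}
p\mapsto\zeta(p)\Phi(p)+C\theta(|p|)p
\end{align*}
therefore satisfies (A4) for some $\ell\le1\le L$. It agrees with $\Phi$ on $B$, so Lemma~\ref{lem:monotone} gives the claim with depth $K_0$.

Assume (A2), and let $\Delta=\diag(\lambda,\lambda^2,\dots,\lambda^d)$. As $\lambda\downarrow0$, the matrix $\Delta\,D\Phi\,\Delta^{-1}$ converges to the diagonal part of $D\Phi$, uniformly on $B$. Since
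\begin{align*}
v^\top\Delta^2D\Phi\,v=(\Delta v)^\top(\Delta\,D\Phi\,\Delta^{-1})(\Delta v),
\end{align*}
the map $\Delta^2\Phi$ satisfies (A1) for small $\lambda$. Two more layers undo the scaling.

Assume (A3). The diffeomorphisms $p\mapsto t\Phi(0)+(\Phi(tp)-\Phi(0))/t$, for $0<t\le1$, extend to a continuous path from $D\Phi(0)$ to $\Phi$. Matrices of positive determinant form a path-connected set, so there is a continuous path $(\Phi^t)_{t\in[0,1]}$ of diffeomorphisms from $\id$ to $\Phi$. Let $B'$ be a ball whose interior contains every $\Phi^t(B)$. For a fine enough subdivision $(t_i)$ of $[0,1]$, each map $\Phi^{t_{i+1}}\circ(\Phi^{t_i})^{-1}$ has Jacobian within $1/2$ of $I$ on $B'$. It thus satisfies (A1) on $B'$. Approximate these factors and compose them. Their number does not depend on $\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:which}]
Flows are diffeomorphisms, which gives one direction. For the other, let $\Phi$ be a $C^1$ diffeomorphism and $Q$ a compact set. After reflecting the input and $Q$ if necessary, $\Phi$ satisfies (A3). Take a ball $B\supset Q$ and flows $T_n\to\Phi$ in $C^1(B)$. Then $\cond_Q(T_n)\to\cond_Q(\Phi)$. On the interior of $\Phi(B)$ the inverses converge pointwise, and so do the densities of $T_{n\#}\gamma$. Hence
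\begin{align*}
\limsup_nd_{\mathrm{TV}}(T_{n\#}\gamma,\Phi_\#\gamma)\le1-\gamma(B),
\end{align*}
which is arbitrarily small for large $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
By (A4), $\Phi$ is a bi-Lipschitz $C^1$ diffeomorphism. At the price of two layers we may divide it by $\sqrt{\ell L}$, and so assume $\ell=1/L$. Let $\Psi=\Phi_n$ be given by Lemma~\ref{lem:monotone}. It is the identity outside a ball $B$ of some radius $r\ge n$. A flow that approximates $\Psi$ on a compact set may behave badly elsewhere, and we remove this behaviour with a commutator.

Split the coordinates into two nonempty blocks $(x,y)$. Let $\zeta:\R\to[0,1]$ be smooth, equal to 1 on $(-\infty,r]$ and to 0 on $[2r,\infty)$. For vectors $v_1,v_2$ of length $4r$, put
\begin{align*}
\tau_1(x,y)=(x,\,y+\zeta(|x|)v_1),\qquad\tau_2(x,y)=(x+\zeta(|y|)v_2,\,y),
\end{align*}
and $\tau=\tau_2\circ\tau_1^{-1}\circ\tau_2^{-1}\circ\tau_1$. Following the four layers shows that $\tau$ is the translation by $(v_2,0)$ on $B$. It also shows that $\tau$ is the identity outside $Q=\{|x|\le6r,\,|y|\le6r\}$.

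Let $F_i\to\Psi$ be flows of depth $K_0$. The flow $F_i\circ\tau\circ F_i^{-1}\circ\tau^{-1}$ has depth $2K_0+8$. It is the identity outside $Q\cup F_i(Q)$, and these sets are bounded uniformly in $i$. So these flows and their Jacobians converge, uniformly on all of $\R^d$, to
\begin{align*}
\Psi\circ(\tau\circ\Psi^{-1}\circ\tau^{-1})
\end{align*}
and its Jacobian. This limit equals $\Psi$ on $B$, a translated copy of $\Psi^{-1}$ on the disjoint set $\tau(B)$, and the identity elsewhere. Because $\ell=1/L$, all its singular values lie in $[\ell-o(1),L+o(1)]$ as $n\to\infty$. Choosing $i$ large for each $n$ gives flows $T_n\to\Phi$ with the same global bounds. Their depth, including the scaling, is $2K_0+10\le2K$.

Put $M_n=T_n^{-1}\circ\Phi$ and let $Z\sim\gamma$. A change of variables gives
\begin{align*}
D_{\mathrm{KL}}(P\|T_{n\#}\gamma)=\mathbb E\Big[\tfrac12|M_n(Z)|^2-\tfrac12|Z|^2-\log\det DM_n(Z)\Big].
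\end{align*}
The maps $M_n$ are uniformly bi-Lipschitz and converge to the identity. The integrand therefore tends to zero and is dominated by a multiple of $1+|Z|^2$, so the divergence tends to zero. The reverse divergence is given by the same formula with $M_n^{-1}$. Dominated convergence also gives $W_2^2\le\mathbb E|T_n(Z)-\Phi(Z)|^2\to0$.

For the last statement we use two facts about the optimal transport map between probability densities $e^{-U_1}$ and $e^{-U_2}$ on $\R^d$, with $U_1,U_2\in C^2$. It is a $C^1$ diffeomorphism and the gradient of a convex function \citep{Cordero19}. If $\nabla^2U_1\preceq c_1I$ and $\nabla^2U_2\succeq c_2I$ with $c_1,c_2>0$, it is $\sqrt{c_1/c_2}$-Lipschitz \citep{Caffarelli00}. Applying these facts to the map $\Phi$ from $\gamma$ to $P$ and to its inverse gives $\kappa^{-1/2}I\preceq D\Phi\preceq I$. This is (A4) with $L/\ell=\sqrt\kappa$.
\end{proof}

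\section{Lower Bound Proof}
We compare the metric entropy of tame flows with that of the targets. We use the metric
\begin{align*}
d_{\mathrm{BL}}(P,P')=\sup\Big\{\int g\,\mathrm d(P-P'):\ |g|\le1,\ g\text{ is 1-Lipschitz}\Big\},
\end{align*}
which metrizes weak convergence. Constants $c,C>0$ may depend on $d$, $k$ and $\Lambda$, and may change from line to line.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\epsilon$ be small and $R=\log(1/\epsilon)$, so that $\gamma(|p|>R)\le\epsilon$. A tame layer $F$ satisfies $|F(p)|\le C(1+|p|)$. Inputs of norm at most $R$ thus stay in a ball of radius $CR$ through all $k$ layers, and each layer is $CR$-Lipschitz on that ball.

Suppose two tame flows have the same masks, and their conditioners differ by at most $\delta$ on that ball. Then the flows differ by at most $(CR)^k\delta$ on $\{|p|\le R\}$. For $\delta=\epsilon/(CR)^k$, their distributions are within $3\epsilon$ in $d_{\mathrm{BL}}$.

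Each conditioner is a Lipschitz function of at most $d-1$ variables. Rounding its values on a grid sorts the conditioners into $\exp\big(C(R/\delta)^{d-1}\log(R/\delta)\big)$ classes of uniform diameter at most $\delta$. There are finitely many sequences of masks. The weak closure of the tame distributions is therefore covered by
\begin{align}\label{eq:cover}
\exp\big(C\epsilon^{-(d-1)}\log^C(1/\epsilon)\big)
\end{align}
sets of diameter at most $3\epsilon$.

Now let $f\ne0$ be smooth and supported in $(0,1)^d$, with $|f|\le1$ and $|\nabla f|\le1$. Put $w=t\nabla f$, with $t>0$ so small that $\|Dw\|\le1/2$ and
\begin{align*}
\int\big[f(q+w(q))-f(q)\big]\,\mathrm dq=t\int|\nabla f|^2+O(t^2)>0 .
\end{align*}
For a binary vector $\sigma$ indexed by $\alpha\in\{0,\dots,n-1\}^d$, define
\begin{align*}
\Phi_\sigma(p)=p+\frac1n\sum_\alpha\sigma_\alpha w(np-\alpha).
\end{align*}
Then $\|D\Phi_\sigma-I\|\le1/2$, and $\Phi_\sigma$ maps each cube $(\alpha+[0,1]^d)/n$ to itself. We use the test function $g(p)=n^{-1}\sum_\alpha(\sigma_\alpha-\sigma'_\alpha)f(np-\alpha)$. Writing $\phi$ for the Gaussian density, we get
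\begin{align*}
d_{\mathrm{BL}}(\Phi_{\sigma\#}\gamma,\Phi_{\sigma'\#}\gamma)\ge n^{-d-1}\sum_{\alpha:\,\sigma_\alpha\ne\sigma'_\alpha}\int\big[f(q+w(q))-f(q)\big]\,\phi\Big(\frac{\alpha+q}{n}\Big)\mathrm dq .
\end{align*}
For large $n$ each integral is at least $c$, because $\phi$ is Lipschitz and bounded away from zero on $[0,1]^d$.

By the Varshamov--Gilbert bound \citep[Lemma 2.9]{Tsybakov09}, there are at least $2^{n^d/8}$ vectors $\sigma$ that differ pairwise in at least $n^d/8$ places. Their distributions are at mutual distance at least $c/n$. Take $\epsilon=c/(4n)$, so that each set of the cover contains at most one of them. For large $n$ their number exceeds \eqref{eq:cover}, and so one of them lies outside the closure.
\end{proof}

\end{document}
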